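\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\mathrm{Re}\,}
\newenvironment{pf}{\noindent\textsc{Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{Signal detection for inverse scattering at two frequencies: polynomial rates at analytic reference media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study goodness-of-fit testing for inverse medium scattering in dimension $d\geq 3$. Near-field data at finitely many fixed frequencies are observed in white noise of level $\epsilon$. The refractive index is real and independent of the frequency, and the alternatives are bounded perturbations in a Sobolev ball of order $s$. Around a homogeneous medium, estimation is at best logarithmic, and so is detection from one frequency (for $s>d/2$). We prove that two frequencies give a polynomial separation rate at every analytic reference medium. For entire references, such as polynomials, the minimax rate is $\epsilon^{s/(2s+2)}$, and we obtain the sharp asymptotics of the error with a test that does not depend on $s$. The analytic counterpart is a H\"older stability estimate at the reference which requires no smoothness of the perturbation.
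\end{abstract}

\section{Introduction}

Consider an observation
\begin{equation}\label{eq:model}
Y=F(f)+\epsilon\xi,
\end{equation}
where $f$ is an unknown function of $d$ variables, $F$ is a known map with values in a Hilbert space $\cK$, $\epsilon>0$, and $\xi$ is a Gaussian white noise on $\cK$. The function $f$ measures the departure from a reference object. We want to find the smallest $r$ for which one can test
\begin{equation}\label{eq:test}
H_0: f=0\qquad\mbox{against}\qquad H_1: f\in\Theta,\ \|f\|_{L^2}\geq r,
\end{equation}
where $\Theta$ is a smoothness class.

For linear $F$ this question is well understood. We refer to \cite{ISS,LLM} in dimension one, to Ingster, Laurent and Marteau \cite{ILM} in several dimensions, and to \cite{MM,SJ,MS} for general regularization schemes and unknown operators. For mildly ill-posed problems, testing is easier than estimation. For severely ill-posed problems and Sobolev smoothness $s$, this advantage is lost: the separation rate in \cite[Proposition 6]{ILM} is $(\log(1/\epsilon))^{-s}$, which is also the order of the estimation error.

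Several of the main severely ill-posed problems in dimension $d>1$ are nonlinear. We deal with one of them, the recovery of a refractive index from scattered waves. Its known theory suggests the same conclusion. Stability is logarithmic \cite{Stefanov,HH}. For Schr\"odinger potentials, Mandache \cite{Mandache} showed that the logarithm cannot be removed, and Isaev \cite{Isaev} showed that a whole interval of energies does not remove it either. Abraham and Nickl \cite{AN} obtained logarithmic minimax bounds for estimation in the related Calder\'on problem. Better estimates are known when the unknown is restricted to a finite-dimensional family \cite{AV,AS}, or when the frequency is allowed to grow \cite{NUW,Multi2,Multi3}.

These instability results produce \emph{pairs} of real media with almost the same data. In a testing problem, one member of the pair is prescribed. We show that this changes the rate from logarithmic to polynomial. Let $d\geq3$, and let the index be real and independent of the frequency.
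\begin{itemize}
\item With two fixed frequencies, an analytic reference is determined with H\"older stability in $H^{-1}$ among all perturbations with a given support and a given $L^\infty$ bound. For an entire reference the optimal exponent is $1/2$, and finitely many linear measurements suffice (Theorem \ref{thm:stab}).
\item For an entire reference, the minimax separation rate is then $\epsilon^{s/(2s+2)}$ in every dimension. The minimax error has sharp Gaussian asymptotics, attained by one test for all $s>0$ (Theorem \ref{thm:main}).
\item For the homogeneous reference, the rate is logarithmic again if one estimates instead of testing, if one linearizes the model, or if one uses a single frequency (Propositions \ref{prop:est} and \ref{prop:one}, the latter for $s>d/2$).
\end{itemize}
We are not aware of an earlier H\"older estimate of this kind, nor of earlier separation rates for this problem.

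The reason is multiple scattering. For large $N$, the perturbation $r\sqrt2\,\chi(x)\cos(Nx_1)$ is almost invisible to first order. To second order, it acts on waves of wavenumber $k$ like the smooth perturbation $k^2r^2N^{-2}\chi^2$. At one frequency, a smooth correction can cancel this term. At two frequencies it cannot, because of the factor $k^2$. Such effective potentials were computed for locally periodic oscillations by Duch\^ene, Vuki\'cevi\'c and Weinstein \cite{DVW} and by Drouot \cite{Drouot}. Other limits on broadband invisibility appear in the physics literature, see \cite{MA}. Here we must control \emph{every} bounded perturbation. We do so with a defect measure, in the spirit of Tartar \cite{Tartar} and G\'erard \cite{Gerard}, and with a version of the exponential solutions of Sylvester and Uhlmann \cite{SU} whose amplitudes are uniformly analytic.

Section \ref{s:model} describes the model and states the two main theorems. Section \ref{s:rates} gives the separation rates in the different situations. The proofs are in Section \ref{s:proofs}.

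\section{Testing in an inverse scattering framework}\label{s:model}

\subsection{The inverse medium problem}

Throughout, $d\geq3$, $B$ is the open unit ball of $\R^d$, $\Gamma=\partial B$, and $D$ is an open ball centred at $0$ of radius less than $1$. We write $\|\cdot\|_t$ for the norm of $H^t(\R^d)$ defined by $\|f\|_t=\|(1-\Delta)^{t/2}f\|_{L^2}$.

The \emph{reference} is a real function $n_0$ which is $C^\infty$ on $\overline B$ and equal to $1$ outside $\overline B$. A jump across $\Gamma$ is allowed. We call $n_0$ \emph{analytic} if its restriction to $\overline B$ extends holomorphically to a neighbourhood of $\overline B$ in $\CC^d$, and \emph{entire} if it extends holomorphically to $\CC^d$. The homogeneous medium $n_0=1$ is entire, as is any reference given by a polynomial on $\overline B$.

The true index is $n_0+f$, where $f$ belongs to
$$\cF=\{f\in L^\infty(\R^d;\R):\ \mathrm{supp}\,f\subset\overline D,\ \|f\|_{L^\infty}\leq M\}.$$
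The bound $M>0$ is arbitrary. For $k>0$, let $G_{k,f}(x,y)$ be the outgoing Green function of $-\Delta-k^2(n_0+f)$. It exists by Rellich's lemma and unique continuation, and it is symmetric (see \cite[Chapter 8]{CK}). With sources and receivers on $\Gamma$, as in \cite{HH}, the data are
$$F_k(f)=(G_{k,f}-G_{k,0})|_{\Gamma\times\Gamma}.$$
We fix wavenumbers $0<k_1<\dots<k_J$ and put $F=(F_{k_1},\dots,F_{k_J})$ in (\ref{eq:model}). The space $\cK=L^2(\Gamma\times\Gamma;\CC)^J$ is regarded as a real Hilbert space, with norm $\|\cdot\|$. We also use the norm $\|\cdot\|_*$ of $H^{-d}(\Gamma\times\Gamma)^J$. Since $\Gamma\times\Gamma$ has dimension $2d-2$, we have $\mathbb E\|\xi\|_*^2<\infty$.

Write $G_x=G_{k,0}(\cdot,x)$. The linearization of $F_k$ at $0$ is
$$K_kh(x,y)=k^2\langle h,G_xG_y\rangle,\qquad x,y\in\Gamma,$$
which makes sense for any distribution $h$ supported in $\overline D$. We set
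$$Kh=(K_{k_j}h)_{j\leq J},\qquad Qh=(k_j^2K_{k_j}h)_{j\leq J}.$$

\subsection{Minimax separation rates}

For $s,R>0$, let
$$\Theta=\{f\in\cF:\|f\|_s\leq R\},\qquad \Theta(r)=\{f\in\Theta:\|f\|_0\geq r\}.$$
Fix $\alpha\in(0,1)$. For a test $\Psi$ with values in $\{0,1\}$, define
$$\beta_\epsilon(\Theta(r),\Psi)=\sup_{f\in\Theta(r)}\PP_f(\Psi=0),\qquad
\beta_\epsilon(\Theta(r),\alpha)=\inf_{\Psi:\ \PP_0(\Psi=1)\leq\alpha}\beta_\epsilon(\Theta(r),\Psi).$$
All radii $r_\epsilon$ below are positive and tend to $0$ with $\epsilon$. We call $r_\epsilon^\star$ a minimax separation rate if $\beta_\epsilon(\Theta(r_\epsilon),\alpha)$ tends to $1-\alpha$ when $r_\epsilon/r_\epsilon^\star\to0$, and to $0$ when $r_\epsilon/r_\epsilon^\star\to\infty$. We denote by $\Phi$ the standard Gaussian distribution function and put $H^{(\alpha)}=\Phi^{-1}(1-\alpha)$.

\subsection{Main results}

As in the linear theory, the answer is given by an extremal problem. Let $\mathcal P$ be the set of probability measures on $\overline D$, and set
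\begin{equation}\label{eq:extremal}
\kappa=\inf\{\|Kg+Q\mu\|:\ g\in C_c^\infty(D;\R),\ \mu\in\mathcal P\},\qquad
u_\epsilon(r)=\frac{\kappa\,r^{2+2/s}}{\epsilon\,R^{2/s}}.
\end{equation}
The measure $\mu$ describes where the alternative oscillates, and $g$ is a smooth correction used to hide it.

Suppose that $\kappa>0$. The closure of the convex set $\{Kg+Q\mu\}$ has a unique element of minimal norm, which we write as $\kappa\omega$ with $\|\omega\|=1$. Put $\alpha_\epsilon=\PP_0(\|Y\|_*>\epsilon^{3/4})$, which tends to $0$. For small $\epsilon$, the test
\begin{equation}\label{eq:Psi}
\Psi_\epsilon=\mathbf 1\left\{\langle Y,\omega\rangle>\epsilon H^{(\alpha-\alpha_\epsilon)}\ \mbox{ or }\ \|Y\|_*>\epsilon^{3/4}\right\}
\end{equation}
has level $\alpha$. It does not depend on $s$, $R$ or $M$.

\begin{theo}\label{thm:main}
Assume that $J\geq2$ and that $n_0$ is entire. Then $\kappa>0$. For all $s,R,M>0$ and every family $r_\epsilon\to0$, as $\epsilon\to0$,
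\begin{align*}
\beta_\epsilon(\Theta(r_\epsilon),\alpha)&=\Phi\big(H^{(\alpha)}-u_\epsilon(r_\epsilon)\big)+o(1),\\
\beta_\epsilon(\Theta(r_\epsilon),\Psi_\epsilon)&=\Phi\big(H^{(\alpha)}-u_\epsilon(r_\epsilon)\big)+o(1).
\end{align*}
\end{theo}

The formula has the same shape as \cite[Theorem 1]{ILM}, but a different origin. There, the test is quadratic and the Gaussian limit comes from a central limit theorem. Here the scattering process itself computes a quadratic functional of $f$, and the linear statistic $\langle Y,\omega\rangle$ reads it off. This statistic is the same for all $s$, so that adaptation costs nothing, even in the constant.

The second theorem is deterministic. It makes no smoothness or smallness assumption on $f$.

\begin{theo}\label{thm:stab}
Assume that $J\geq2$.
\begin{enumerate}
\item[(a)] If $n_0$ is entire, there are $c>0$ and an orthogonal projection $P$ of finite rank in $\cK$ such that
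$$\|F(f)\|\geq\|PF(f)\|\geq c\,\|f\|_{-1}^2\qquad\forall f\in\cF.$$
\item[(b)] If $n_0$ is analytic, there are $c>0$ and $\gamma<\infty$ such that
$$\|F(f)\|\geq c\,\|f\|_{-1}^\gamma\qquad\forall f\in\cF.$$
\item[(c)] For any reference $n_0$ and any $b>0$, there is $c>0$ such that
$$\|F(f)\|\geq c\exp\big(-\|f\|_{-1}^{-b}\big)\qquad\forall f\in\cF\setminus\{0\}.$$
\end{enumerate}
For every reference, the inequality in (b) fails when $\gamma<2$.
\end{theo}

The constants $c$ and the projection $P$ come from compactness arguments. They depend on $n_0$, $D$, $M$ and the wavenumbers.

\section{Separation rates}\label{s:rates}

Table \ref{tab} summarizes the results of this section.

\begin{table}[ht]
\begin{center}
\begin{tabular}{llll}
\hline
\textbf{Problem}&\textbf{Frequencies}&\textbf{Reference}&\textbf{Rate}\\
\hline
Detection&$J\geq2$&entire&$\epsilon^{s/(2s+2)}$\\
Detection&$J\geq2$&analytic&$\lesssim\epsilon^{c_0s/(s+1)}$\\
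Detection&$J\geq2$&$C^\infty$&$\lesssim(\log(1/\epsilon))^{-A}$ for all $A$\\
\hline
Detection ($s>d/2$)&$J=1$&$n_0=1$&$(\log(1/\epsilon))^{-s}$\\
Linearized detection&any $J$&$n_0=1$&$\gtrsim(\log(1/\epsilon))^{-s}$\\
Estimation&any $J$&$n_0=1$&$\gtrsim(\log(1/\epsilon))^{-s}$\\
\hline
\end{tabular}
\end{center}
\caption{\textit{Minimax rates in $L^2$ over $\Theta$. The signs $\lesssim$ and $\gtrsim$ indicate one-sided bounds.}}
\label{tab}
\end{table}

\subsection{Two or more frequencies}

\begin{prop}\label{prop:two}
Let $J\geq2$ and $s>0$.
\begin{itemize}
\item If $n_0$ is entire, the minimax separation rate is $r_\epsilon^\star=\epsilon^{s/(2s+2)}$.
\item If $n_0$ is analytic, there is $c_0>0$, independent of $s$ and $R$, such that $\beta_\epsilon(\Theta(r_\epsilon),\alpha)\to0$ for $r_\epsilon=\epsilon^{c_0s/(s+1)}$.
\item For any reference $n_0$ and any $A>0$, $\beta_\epsilon(\Theta(r_\epsilon),\alpha)\to0$ for $r_\epsilon=(\log(1/\epsilon))^{-A}$.
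\end{itemize}
\end{prop}

The proof is in Section \ref{s:ptwo}. The exponent $s/(2s+2)$ does not involve $d$, unlike the exponents for mildly ill-posed problems on Sobolev spaces in \cite{ILM}. We do not determine the exact rate for references that are not entire.

\subsection{Estimation and the linearized problem}

\begin{prop}\label{prop:est}
Let $n_0=1$, $J\geq1$ and $s>0$. There is $c>0$ such that, with $r_\epsilon=c(\log(1/\epsilon))^{-s}$:
\begin{itemize}
\item in model (\ref{eq:model}), $\ \liminf_{\epsilon\to0}\ \inf_{\tilde f}\ \sup_{f\in\Theta}\PP_f(\|\tilde f-f\|_0\geq r_\epsilon)\geq1/2$, the infimum being over all estimators;
\item in the linearized model $Y=Kf+\epsilon\xi$, $\ \beta_\epsilon(\Theta(r_\epsilon),\alpha)\to1-\alpha$.
\end{itemize}
\end{prop}

The proof, in Section \ref{s:pest}, exhibits a perturbation of logarithmic size whose sign cannot be recovered. With two frequencies, the same perturbation is detected with probability tending to one. In terms of the sample size $\epsilon^{-2}$, detection at distance $r$ needs order $r^{-4-4/s}$, whereas estimation with accuracy $r$ needs at least $\exp(cr^{-1/s})$.

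\subsection{A single frequency}

\begin{prop}\label{prop:one}
Let $n_0=1$, $J=1$ and $s>d/2$. Then the minimax separation rate is $r_\epsilon^\star=(\log(1/\epsilon))^{-s}$.
\end{prop}

Thus the assumption $J\geq2$ cannot be dropped. The lower bound does not follow from the entropy arguments of \cite{Mandache,Isaev}, since the data must be close to those of one prescribed medium. In Section \ref{s:pone} we construct real radial media in $\Theta$, of norm of order $N^{-s}$, that are exactly transparent to all spherical harmonics of degree at most $N-d$.

\section{Proofs}\label{s:proofs}

The positive constants $c,C$ may change from line to line and never depend on $f$. For complex vectors, $\zeta\cdot\eta$ is the bilinear product and $|\zeta|$ the Hermitian norm. We call $\zeta$ \emph{null} if $\zeta\cdot\zeta=0$. For a sequence $(f_i)$ we write $\rho_i=\|f_i\|_{-1}$.

\subsection{The forward map and its second order term}

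Fix $k\in\{k_1,\dots,k_J\}$ and let $\cR_f$ be the operator with kernel $G_{k,f}$. The resolvent identity gives, for $x,y\in\Gamma$,
\begin{equation}\label{eq:res}
F_k(f)(x,y)=k^2\int fG_x\,G_{k,f}(\cdot,y)=K_kf(x,y)+k^4\int fG_x\,\cR_f(fG_y).
\end{equation}
By elliptic regularity, all derivatives of $G_x$ are bounded on compact subsets of $B$, uniformly in $x\in\Gamma$, and $x\mapsto G_x$ is Lipschitz from $\Gamma$ to $L^2(D)$. Put $L=\Delta+k^2n_0$.

\begin{lemma}\label{lem:fwd}
(i) The set $\cF$ is compact in $H^{-1}$, and $F$ is continuous on it. For $f\in\cF$ and $\phi\in H^{-1}$ supported in $\overline B$,
$$\|\cR_f\phi\|_{H^1(B)}\leq C\|\phi\|_{-1},\quad \|F(f)-Kf\|\leq C\|f\|_{-1}^2,\quad \|F(f)\|^{d+1}\leq C\|F(f)\|_*.$$
(ii) Let $u,u_0,v\in H^2(B)$ satisfy $(L+k^2f)u=Lu_0=Lv=0$ in $B$, and let $h$ be a distribution supported in $\overline D$. Then
\begin{align*}
|\langle f,uv\rangle|&\leq C\|F_k(f)\|\,\|u\|_{H^2(B)}\|v\|_{H^2(B)},\\
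|\langle h,u_0v\rangle|&\leq C\|K_kh\|\,\|u_0\|_{H^2(B)}\|v\|_{H^2(B)}.
\end{align*}
\end{lemma}

\begin{pf}
(i) On $\cF$, the $H^{-1}$ topology is the weak-$*$ topology of $L^\infty$, which is compact. The products of two elements of the unit ball of $H^1(B)$ form a relatively compact subset of $L^1(B)$. Hence multiplication by $f$, as an operator from $H^1(B)$ to $H^{-1}$, depends norm-continuously on $f\in\cF$. If $\cR$ is the free outgoing resolvent, then
$$\cR_f=\big(I-k^2\cR(n_0+f-1)\big)^{-1}\cR$$
on $B$, and the inverse exists on $H^1(B)$ by the Fredholm alternative. So $\cR_f$ is a continuous function of $f$ on a compact set, which gives the first bound. The continuity of $F$ and the second bound follow from (\ref{eq:res}). The same formula shows that the functions $F_k(f)$ are uniformly bounded and Lipschitz on $\Gamma\times\Gamma$. Interpolation between $H^{-d}$ and $H^1$ gives the third bound.

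(ii) This is the near-field form of Alessandrini's identity \cite{Ales,HH}. Extend $u$ outside $B$ by the outgoing solution of the Helmholtz equation with the same trace. The jump $\phi_u$ of the normal derivative satisfies $\|\phi_u\|_{L^2(\Gamma)}\leq C\|u\|_{H^2(B)}$, and $u=\int_\Gamma G_{k,f}(\cdot,y)\phi_u(y)dy$. In the same way, $v=\int_\Gamma G_x\phi_v(x)dx$. Now integrate the first equality of (\ref{eq:res}) against $\phi_v(x)\phi_u(y)$. For the second estimate, integrate $K_kh$ against $\phi_v(x)\phi_{u_0}(y)$.
\end{pf}

The next lemma identifies the second order term. The limit is a positive measure because $f$ is real.

\begin{lemma}\label{lem:defect}
Let $f_i\in\cF\setminus\{0\}$ be such that $h_i=f_i/\rho_i$ tends weakly to $0$ in $H^{-1}$, and let $q_i=(1-\Delta)^{-1}h_i$. Along a subsequence, $|\nabla q_i|^2dx$ converges weakly to some $\mu\in\mathcal P$, and
\begin{equation}\label{eq:second}
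\rho_i^{-2}\big(F(f_i)-Kf_i\big)\to Q\mu\quad\mbox{in }\cK.
\end{equation}
\end{lemma}

\begin{pf}
The $h_i$ have a common compact support, so $\|h_i\|_{-2}\to0$. Thus $\|q_i\|_0\to0$, while $\|q_i\|_1=1$. If $\chi$ is smooth and bounded, with bounded gradient, then
\begin{equation}\label{eq:energy}
\int h_i\chi q_i=\int\big(\nabla q_i\cdot\nabla(\chi q_i)+\chi q_i^2\big)=\int\chi|\nabla q_i|^2+o(1).
\end{equation}
The left side is zero when $\chi$ vanishes on $\overline D$. So the mass of $|\nabla q_i|^2dx$ outside any neighbourhood of $\overline D$ tends to $0$, and its total mass tends to $1$. A subsequence therefore converges to some $\mu\in\mathcal P$.

Take $\chi_0\in C_c^\infty(B)$ equal to $1$ near $\overline D$, and put $a=\chi_0G_y$. Then
$$-(L+k^2f_i)(aq_i)=h_iG_y-2\nabla a\cdot\nabla q_i-\big(a+\Delta a+k^2(n_0+f_i)a\big)q_i.$$
The last two terms are supported in $B$ and have $H^{-1}$ norm at most $C\|q_i\|_0$. The function $aq_i$ has compact support, hence is outgoing. Lemma \ref{lem:fwd} gives $\cR_{f_i}(h_iG_y)=aq_i+o(1)$ in $H^1(B)$. By (\ref{eq:energy}) with $\chi=\chi_0^2G_xG_y$,
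$$\int h_iG_x\,\cR_{f_i}(h_iG_y)\to\int G_xG_y\,d\mu.$$
The left side is bounded uniformly in $x,y$ and $i$. So (\ref{eq:second}) follows from (\ref{eq:res}) by dominated convergence.
\end{pf}

\subsection{Exponential solutions}

We first recall H\"ahner's construction \cite{Hahner}, with the estimates that we need.

\begin{lemma}\label{lem:hahner}
Let $V\in L^\infty(B)$, and let $\zeta\in\CC^d$ satisfy $|\re\zeta|\geq|\zeta|/2$ and $|\zeta|\geq C(1+\|V\|_{L^\infty})$. For $\phi\in L^2$ supported in $\overline D$, the equation $(\Delta+2\zeta\cdot\nabla+V)\psi=\phi$ in $B$ has a solution with
$$\|\psi\|_{L^2(B)}\leq \frac{C\|\phi\|_0}{|\zeta|},\qquad \|\psi\|_{H^2(B)}\leq C|\zeta|\,\|\phi\|_0,\qquad \|\psi\|_{H^1(B)}\leq C|\zeta|\,\|\phi\|_{-1}.$$
\end{lemma}

\begin{pf}
Rotate so that $\re\zeta$ is parallel to the first basis vector $e_1$. On $(-\pi,\pi)^d$, expand in the basis $e^{\mathrm il\cdot x}$, $l\in\mathbb Z^d+e_1/2$. The symbol $-|l|^2+2\mathrm i\zeta\cdot l$ has imaginary part at least $|\re\zeta|$ in modulus, and it has modulus at least $|l|^2/2$ when $|l|\geq4|\zeta|$. Its modulus is thus at least $c(|\zeta|+|l|^2/|\zeta|)$. The inverse multiplier $E_\zeta$ therefore gains $j$ derivatives with norm at most $C|\zeta|^{j-1}$, for $j=0,1,2$. Extend $V$ by zero and solve $\psi=E_\zeta\phi-E_\zeta(V\psi)$ by a Neumann series in $L^2$. Then $\|\psi\|_{L^2}\leq2\|E_\zeta\phi\|_{L^2}$, and the three bounds follow from the equation.
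\end{pf}

Next we construct solutions of $Lu=0$ with amplitudes in an algebra adapted to $n_0$. A \emph{weight} is a function $w(t)=e^{at}$ with $a>0$, or $w(t)=(1+t)^a$ with $a\geq2$. The function
$$W(\eta)=e^{|\re\eta|}w(|\eta|),\qquad\eta\in\CC^d,$$
is even and submultiplicative. For a complex measure $m$ on $\CC^d$, write $\widehat m(x)=\int e^{\eta\cdot x}dm(\eta)$. Let $\cA_w$ be the space of functions $p$ on $\overline B$ for which
$$\|p\|_{\cA_w}=\inf\Big\{\int W\,d|m|:\ \widehat m=p\mbox{ on }\overline B\Big\}$$
is finite. It is a Banach algebra, continuously embedded in $C^2(\overline B)$. We say that $w$ is \emph{admissible} if $n_0|_{\overline B}\in\cA_{w^2}$.

\begin{lemma}\label{lem:adm}
Every weight $(1+t)^a$ is admissible. The weight $e^{at}$ is admissible for some $a>0$ if $n_0$ is analytic, and for all $a>0$ if $n_0$ is entire.
\end{lemma}

\begin{pf}
For the first claim, apply Fourier inversion to a $C_c^\infty$ extension of $n_0|_{\overline B}$. For the others, choose $b>0$ such that $n_0|_{\overline B}$ extends holomorphically near the closure of
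$$U=\{z\in\CC^d:\ |\re z|^2/(1+b)^2+|\mathrm{Im}\,z|^2/b^2<1\}.$$
The Cauchy--Fantappi\`e formula for smooth bounded convex domains \cite[Chapter IV]{Range} gives a finite complex measure $\lambda$ on $\partial U$ such that, for $x\in\overline B$,
$$n_0(x)=\int_{\partial U}\frac{d\lambda(z)}{(\nu(z)\cdot(z-x))^d}
=\int_{\partial U}\int_0^\infty\frac{t^{d-1}}{(d-1)!}\,e^{-t\nu(z)\cdot z}\,e^{t\nu(z)\cdot x}\,dt\,d\lambda(z).$$
Here $\nu(z)$ is the complex conjugate of the outer unit normal. By convexity, $\re(\nu(z)\cdot z)\geq|\re\nu(z)|+b'$, where $b'=\mathrm{dist}(\overline B,\partial U)$. Hence $e^{at}$ is admissible when $2a<b'$. If $n_0$ is entire, $b'$ can be taken arbitrarily large.
\end{pf}

\begin{lemma}\label{lem:cgo}
Let $w$ be admissible. For every null $\zeta$ with $|\zeta|$ large enough, there is $p_\zeta\in\cA_w$ such that $L(e^{\zeta\cdot x}p_\zeta)=0$ in $B$ and $\|p_\zeta-1\|_{\cA_w}\leq1/5$.
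\end{lemma}

\begin{pf}
Let $W_2(\eta)=W(\eta)w(|\eta|)$. Choose $m_0$ with $\widehat m_0=k^2n_0$ and $\int W_2\,d|m_0|<\infty$. For any $\zeta\in\CC^d$, put $|m|_\zeta=\int W_2(\eta-\zeta)\,d|m|(\eta)$. Convolution with $m_0$ is bounded for these norms, uniformly in $\zeta$. We write $|m|_{TV}$ for the total variation. Let $T\geq9$ be a parameter.

\emph{Step 1: an inverse up to low frequencies.} We average over circles, as in the classical construction of fundamental solutions \cite[Section 7.3]{Hormander}. For $|\eta|\geq T$, let $e=\bar\eta/|\eta|$ and
$$\pi_\eta(z)=(\eta+ze)\cdot(\eta+ze)=\eta\cdot\eta+2|\eta|z+z^2\,e\cdot e,\qquad z\in\CC.$$
Let $z_0$ be the zero of $\eta\cdot\eta+2|\eta|z$. Take the circle $|z|=3$ if $|z_0|\leq2$, and the circle $|z|=1$ otherwise. On this circle, $|\pi_\eta(z)|\geq2|\eta|-9\geq T$. Define $E\delta_\eta$ as the average over the circle of $\delta_{\eta+ze}/\pi_\eta(z)$. Put $E\delta_\eta=0$ for $|\eta|<T$, and extend $E$ to measures by integration. By the mean value property and submultiplicativity,
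$$\Delta\widehat{Em}=\widehat{\mathbf 1_{|\eta|\geq T}\,m},\qquad |Em|_\zeta\leq CT^{-1}|m|_\zeta,$$
with $C$ independent of $T$ and $\zeta$. For large $T$, the map $m\mapsto m+m_0*Em$ thus has an inverse $S$, given by a Neumann series, with $|Sm|_\zeta\leq2|m|_\zeta$. Put $Zm=\mathbf 1_{|\eta|<T}\,Sm$. Then
\begin{equation}\label{eq:param}
L\,\widehat{ESm}=\widehat m-\widehat{Zm},\qquad |ESm|_\zeta\leq\frac CT|m|_\zeta,\qquad |Zm|_{TV}\leq C_T\frac{|m|_\zeta}{W_2(\zeta)}.
\end{equation}
The last bound holds because $W_2(\eta-\zeta)\geq W_2(\zeta)/W_2(\eta)$.

\emph{Step 2: low frequencies.} Let $m$ be carried by $\{|\eta|<T\}$. We solve $Lu=\widehat m$ with $\|u\|_{\cA_w}\leq C_T|m|_{TV}$. Let $\sigma$ be the uniform probability on the circle $\{ze_1:|z|=T'\}$, so that $\widehat\sigma=1$. The measure $\sigma*m$ is carried by $\{|\eta|\geq T'-T\}$. By (\ref{eq:param}), $|Z\delta_\zeta|_{TV}\leq C_T/W_2(\zeta)$ for all $\zeta$. We can therefore choose $T'$, independently of $m$, so that $|Z(\sigma*m)|_{TV}\leq|m|_{TV}/2$. Put $m^{(0)}=m$ and $m^{(i+1)}=Z(\sigma*m^{(i)})$. The series
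$$u=\sum_{i\geq0}\big(ES(\sigma*m^{(i)})\big)^{\wedge}$$
converges in $\cA_w$ with the required bound, and $Lu=\sum_i\big(\widehat{m^{(i)}}-\widehat{m^{(i+1)}}\big)=\widehat m$.

\emph{Step 3.} For null $\zeta$ we have $Le^{\zeta\cdot x}=\widehat m$, where $m=m_0*\delta_\zeta$ satisfies $|m|_\zeta\leq C$. Let $u$ solve $Lu=\widehat{Zm}$ as in Step 2, and set
$$p_\zeta=1-e^{-\zeta\cdot x}\big(\widehat{ESm}+u\big).$$
By (\ref{eq:param}), $L(e^{\zeta\cdot x}p_\zeta)=0$ and
$$\|p_\zeta-1\|_{\cA_w}\leq\frac CT+C_T\frac{W(\zeta)}{W_2(\zeta)}=\frac CT+\frac{C_T}{w(|\zeta|)}.$$
It remains to take $T$ large, and then $|\zeta|$ large.
\end{pf}

Let $h$ be a finite measure or an element of $H^{-1}$, supported in $\overline D$. Define
$$[h]=\sup_{\eta\in\CC^d}\frac{|\langle h,e^{\eta\cdot x}\rangle|}{W(\eta)}.$$
This quantity is finite, it vanishes only for $h=0$, and $|\langle h,p\rangle|\leq[h]\,\|p\|_{\cA_w}$ for $p\in\cA_w$.

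\begin{lemma}\label{lem:prod}
Let $w$ be admissible. For each $\eta\in\CC^d$ there is $P_{k,\eta}\in\cA_w$ such that, for all $h$ as above and all $f\in\cF$,
\begin{align}
\|P_{k,\eta}-e^{\eta\cdot x}\|_{\cA_w}&\leq W(\eta)/2,\label{eq:P1}\\
|\langle h,P_{k,\eta}\rangle|&\leq Ce^{5|\eta|}\|K_kh\|,\label{eq:P2}\\
|\langle f,P_{k,\eta}\rangle|&\leq Ce^{5|\eta|}\|F_k(f)\|+CW(\eta)\|f\|_{-1}^2.\label{eq:P3}
\end{align}
Moreover, $K_kh=0$ implies $h=0$, and $F_k(f)=0$ implies $f=0$.
\end{lemma}

The last assertions are the classical uniqueness results \cite{SU}; we include the short argument.

\medskip
\begin{pf}
Let $\tau\geq\tau_0+|\eta|$, where $\tau_0$ is a large constant. Since $d\geq3$, there is a real unit vector $e$ with $e\cdot\eta=0$, and a unit vector $e'\in\CC^d$ with $e'\cdot\eta=e'\cdot e=0$. Choose $z$ with $z^2=-\tau^2e'\cdot e'-\eta\cdot\eta/4$. The vectors
$$\zeta=\eta/2+(\tau e'+ze),\qquad\zeta'=\eta/2-(\tau e'+ze)$$
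are null and have sum $\eta$. Their norms lie in $[\tau/2,2\tau]$, because $|\tau e'+ze|^2=\tau^2+|z|^2\leq9\tau^2/4$. Put
$$u_0=e^{\zeta\cdot x}p_\zeta,\qquad v=e^{\zeta'\cdot x}p_{\zeta'},\qquad u=u_0+e^{\zeta\cdot x}\psi,$$
where $\psi$ is given by Lemma \ref{lem:hahner} with $V=k^2(n_0+f)$ and $\phi=-k^2fp_\zeta$. These functions satisfy the equations of Lemma \ref{lem:fwd}(ii), and their $H^2(B)$ norms are at most $C\tau^3e^{2\tau}$. Since $\|p_\zeta p_{\zeta'}-1\|_{\cA_w}\leq11/25$, the product $u_0v$ satisfies (\ref{eq:P1}). Consequently
\begin{equation}\label{eq:absorb}
|\langle h,e^{\eta\cdot x}\rangle|\leq|\langle h,u_0v\rangle|+\tfrac12W(\eta)[h].
\end{equation}
We also have
\begin{equation}\label{eq:split}
\langle f,u_0v\rangle=\langle f,uv\rangle-\langle f,e^{\eta\cdot x}p_{\zeta'}\psi\rangle.
\end{equation}

Define $P_{k,\eta}=u_0v$ for $\tau=\tau_0+|\eta|$. Lemma \ref{lem:fwd}(ii) gives (\ref{eq:P2}), as well as $|\langle f,uv\rangle|\leq Ce^{5|\eta|}\|F_k(f)\|$. The last term of (\ref{eq:split}) is bounded by
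$$C\|f\|_{-1}\,\tau e^{|\re\eta|}\|\psi\|_{H^1(B)}\leq C\tau^2e^{|\re\eta|}\|f\|_{-1}^2\leq CW(\eta)\|f\|_{-1}^2.$$
This proves (\ref{eq:P3}).

If $K_kh=0$, then (\ref{eq:P2}) and (\ref{eq:absorb}) give $[h]\leq[h]/2$, so $h=0$. If $F_k(f)=0$, fix $\eta$ and let $\tau\to\infty$. In (\ref{eq:split}), the first term on the right is zero and the second is $O(1/\tau)$. So (\ref{eq:absorb}) gives $[f]\leq[f]/2$, and $f=0$.
\end{pf}

We can now describe the data of an arbitrary sequence of perturbations.

\begin{lemma}\label{lem:dich}
Every sequence $f_i\in\cF\setminus\{0\}$ has a subsequence along which one of the following holds:
\begin{enumerate}
\item[(I)] $F(f_i)/\rho_i$ converges in $\cK$ to a nonzero limit;
\item[(II)] relation (\ref{eq:second}) holds for some $\mu\in\mathcal P$.
\end{enumerate}
\end{lemma}

\begin{pf}
We may assume that $f_i\to f\in\cF$ in $H^{-1}$, and that $f_i/\rho_i$ has a weak limit $h$ in $H^{-1}$. If $f\neq0$, then $F(f_i)/\rho_i\to F(f)/\|f\|_{-1}$. If $f=0$ and $h\neq0$, then $F(f_i)/\rho_i\to Kh$ by Lemma \ref{lem:fwd}(i) and the compactness of $K$. Both limits are nonzero by Lemma \ref{lem:prod}. If $h=0$, Lemma \ref{lem:defect} applies.
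\end{pf}

\subsection{Proof of Theorem \ref{thm:main}}\label{s:pmain}

\textbf{Positivity of $\kappa$.} The weight $w(t)=e^{5t}$ is admissible by Lemma \ref{lem:adm}. For this weight, (\ref{eq:P2}) and (\ref{eq:absorb}) give
$$|\langle h,1\rangle|\leq[h]\leq C\|K_kh\|.$$
Apply this to $h_j=g+k_j^2\mu$ at the wavenumber $k_j$. Since $Kg+Q\mu=(K_{k_j}h_j)_j$, we get
$$k_2^2-k_1^2=\langle h_2-h_1,1\rangle\leq C\|Kg+Q\mu\|.$$
Hence $\kappa>0$. By minimality, $\langle\omega,Kg+Q\mu\rangle\geq\kappa$ for all $g$ and $\mu$. As $g$ ranges over a dense linear subspace of $L^2(D;\R)$, this implies
\begin{equation}\label{eq:omega}
\langle\omega,Kf\rangle=0\quad\forall f\in\cF,\qquad\langle\omega,Q\mu\rangle\geq\kappa\quad\forall\mu\in\mathcal P.
\end{equation}

Below we use that $\Phi(H^{(\alpha)}-\lambda u)\to\Phi(H^{(\alpha)}-u)$ as $\lambda\to1$, uniformly in $u\geq0$.

\medskip\noindent
\textbf{Upper bound.} H\"older's inequality gives $\|f\|_0^{s+1}\leq\|f\|_{-1}^s\|f\|_s$. Therefore
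\begin{equation}\label{eq:interp}
\|f\|_{-1}^2\geq r^{2+2/s}R^{-2/s}\qquad\forall f\in\Theta(r).
\end{equation}
Let $\epsilon_i\to0$, $f_i\in\Theta(r_{\epsilon_i})$ and $u_i=u_{\epsilon_i}(r_{\epsilon_i})$, so that $\kappa\rho_i^2\geq\epsilon_iu_i$. It suffices to prove that, along a subsequence,
\begin{equation}\label{eq:goal}
\PP_{f_i}(\Psi_{\epsilon_i}=0)\leq\Phi(H^{(\alpha)}-u_i)+o(1).
\end{equation}
The first statistic in (\ref{eq:Psi}) gives
$$\PP_{f_i}(\Psi_{\epsilon_i}=0)\leq\Phi\big(H^{(\alpha)}-\langle\omega,F(f_i)\rangle/\epsilon_i\big)+o(1).$$
If $\rho_i^2/\epsilon_i\to0$, then $u_i\to0$. Also $|\langle\omega,F(f_i)\rangle|\leq C\rho_i^2$ by (\ref{eq:omega}) and Lemma \ref{lem:fwd}(i), so (\ref{eq:goal}) holds.

Otherwise we may assume that $\rho_i\geq c\sqrt{\epsilon_i}$, and we apply Lemma \ref{lem:dich}. In case (I), $\|F(f_i)\|_*\geq c\sqrt{\epsilon_i}$ for large $i$, so $\|Y\|_*>\epsilon_i^{3/4}$ with probability tending to one. In case (II), (\ref{eq:omega}) gives
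$$\langle\omega,F(f_i)\rangle\geq(\kappa-o(1))\rho_i^2\geq(1-o(1))\epsilon_iu_i.$$
In both cases (\ref{eq:goal}) follows.

\medskip\noindent
\textbf{Lower bound.} Fix $\lambda>1$. The measures $\chi^2dx$, with $\chi\in C_c^\infty(D;\R)$ and $\|\chi\|_0=1$, are weakly dense in $\mathcal P$, and $Q$ is continuous on $\mathcal P$. So we can choose $g$ and $\mu=\chi^2dx$ with $\|Kg+Q\mu\|<\lambda\kappa$. With $r=r_\epsilon$, set
$$N=\Big(\frac R{\lambda^2r}\Big)^{1/s},\qquad\varphi_N=\sqrt2\,\chi\cos(Nx_1),\qquad f=\lambda r\varphi_N+\Big(\frac{\lambda r}N\Big)^2g.$$
For each real $t$, $\|\varphi_N\|_t=N^t(1+o(1))$. Hence $\|f\|_0/r\to\lambda$, $\|f\|_s\to R/\lambda$ and $\|f\|_{L^\infty}\to0$. So $f\in\Theta(r)$ for small $\epsilon$. Moreover $\rho=\|f\|_{-1}=\lambda rN^{-1}(1+o(1))$.

The function $f/\rho$ tends weakly to $0$ in $H^{-1}$, and $(1-\Delta)^{-1}f/\rho=\varphi_N/N+o(1)$ in $H^1$. The measure of Lemma \ref{lem:defect} is therefore $\chi^2dx$, along any subsequence. Integration by parts shows that $\|K\varphi_N\|$ decays faster than any power of $N$, so that $Kf/\rho^2\to Kg$. Consequently
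\begin{equation}\label{eq:lower}
F(f)/\rho^2\to Kg+Q\mu,
\end{equation}
and $\|F(f)\|/\epsilon\leq\lambda^{3+4/s}u_\epsilon(r)$ for small $\epsilon$. By the Neyman--Pearson lemma, every test of level $\alpha$ has type II error at least $\Phi(H^{(\alpha)}-\|F(f)\|/\epsilon)$ at $f$. Letting $\lambda$ decrease to $1$ completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:stab}}

\textbf{Part (a).} Choose orthogonal projections $P_i$ of finite rank, increasing to the identity, with $P_i\omega=\omega$. If the claim fails for every $P_i$, there are $f_i\neq0$ in $\cF$ with $\|P_iF(f_i)\|=o(\rho_i^2)$. Apply Lemma \ref{lem:dich}. In case (I), $P_iF(f_i)/\rho_i$ has a nonzero limit, which is impossible because $\rho_i$ is bounded. In case (II), (\ref{eq:omega}) gives $\|P_iF(f_i)\|\geq\langle\omega,F(f_i)\rangle\geq(\kappa-o(1))\rho_i^2$, which is also impossible.

\medskip\noindent
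\textbf{Parts (b) and (c).} Let $w$ be admissible. We claim that there is $c>0$ such that, for $f\in\cF\setminus\{0\}$ and $\Lambda\geq0$,
\begin{equation}\label{eq:general}
w(\Lambda)\geq\|f\|_{-1}^{-2}\quad\Longrightarrow\quad\|F(f)\|\geq c\,e^{-5\Lambda}\|f\|_{-1}^2.
\end{equation}
Suppose not. Then there are $f_i$ and $\Lambda_i$ with $w(\Lambda_i)\geq\rho_i^{-2}$ and $e^{5\Lambda_i}\|F(f_i)\|=o(\rho_i^2)$.

We first bound $[f_i]$. For $|\eta|\leq\Lambda_i$, (\ref{eq:P3}) and (\ref{eq:absorb}) give
$$|\langle f_i,e^{\eta\cdot x}\rangle|\leq\big(C\rho_i^2+\tfrac12[f_i]\big)W(\eta).$$
For $|\eta|>\Lambda_i$, the inequality $1+t\leq C\sqrt{w(t)}$ gives
$$|\langle f_i,e^{\eta\cdot x}\rangle|\leq C\rho_i(1+|\eta|)e^{|\re\eta|}\leq\frac{C\rho_iW(\eta)}{\sqrt{w(\Lambda_i)}}\leq C\rho_i^2W(\eta).$$
Hence $[f_i]\leq C\rho_i^2$.

Since $\|F(f_i)\|=o(\rho_i^2)$, case (I) of Lemma \ref{lem:dich} is excluded. So (\ref{eq:second}) holds along a subsequence. For $j=1,2$, the measures
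$$h_{i,j}=\rho_i^{-2}f_i+k_j^2\mu$$
then satisfy $K_{k_j}h_{i,j}\to0$ and $\sup_i[h_{i,j}]<\infty$. Put
$$A_j=\sup_{\eta\in\CC^d}\ \limsup_{i\to\infty}\frac{|\langle h_{i,j},e^{\eta\cdot x}\rangle|}{W(\eta)}<\infty.$$
Write $p\in\cA_w$ as $\widehat m$ and apply the reverse Fatou lemma, with dominating function $CW$. This gives $\limsup_i|\langle h_{i,j},p\rangle|\leq A_j\|p\|_{\cA_w}$. For fixed $\eta$, (\ref{eq:P2}) shows that $\langle h_{i,j},P_{k_j,\eta}\rangle\to0$. Taking $p=e^{\eta\cdot x}-P_{k_j,\eta}$ and using (\ref{eq:P1}), we obtain $A_j\leq A_j/2$, that is, $A_j=0$. In particular $\langle h_{i,j},1\rangle\to0$ for $j=1,2$. This contradicts
$$\langle h_{i,2}-h_{i,1},1\rangle=k_2^2-k_1^2,$$
and (\ref{eq:general}) is proved.

Let $\rho=\|f\|_{-1}$, which is bounded on $\cF$. For (b), take an admissible $w(t)=e^{at}$ and $\Lambda=(2/a)\max(0,\log(1/\rho))$. This gives $\gamma=2+10/a$. For (c), take $w(t)=(1+t)^a$ with $a>\max(2,2/b)$, and $\Lambda=\rho^{-2/a}$.

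Finally, the derivation of (\ref{eq:lower}) is valid for any reference and any choice of $g$ and $\chi$. It provides perturbations with $\rho\to0$ and $\|F(f)\|\leq C\rho^2$, which excludes $\gamma<2$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:two}}\label{s:ptwo}

The first item follows from Theorem \ref{thm:main}. For the others, use the test $\mathbf 1\{\|Y\|_*>\epsilon^{3/4}\}$. Its type I error tends to $0$. By the last bound of Lemma \ref{lem:fwd}(i), its type II error tends to $0$ as soon as
\begin{equation}\label{eq:suff}
\inf_{f\in\Theta(r_\epsilon)}\|F(f)\|\geq c\,\epsilon^{1/(2d+2)}.
\end{equation}
In the analytic case, Theorem \ref{thm:stab}(b) and (\ref{eq:interp}) give (\ref{eq:suff}) with $c_0=1/(\gamma(2d+2))$. In the general case, apply Theorem \ref{thm:stab}(c) and (\ref{eq:interp}), choosing $b$ with $bA(1+1/s)<1$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:est}}\label{s:pest}

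Angular oscillations go back to Mandache \cite{Mandache}. The comparison of two opposite real perturbations also appears, in the plane, in \cite{Multi2}.

Let $O_\theta$ be the rotation by $\theta$ in the $(x_1,x_2)$ plane, and let $\vartheta$ be the polar angle in that plane. Choose a nonzero real $\chi\in C_c^\infty(D)$ which is invariant under all $O_\theta$ and vanishes near $\{x_1=x_2=0\}$. For an integer $N\geq1$, put $f=c_1N^{-s}\chi\cos(N\vartheta)$. If $c_1$ is small, then $\pm f\in\Theta$ and $\|f\|_0=cN^{-s}$.

Since $n_0=1$, $G_x(z)$ is a holomorphic function of $(x-z)\cdot(x-z)$ in the right half-plane. So $\theta\mapsto G_{O_\theta x}\in L^2(D)$ extends to a bounded holomorphic function on a strip $|\mathrm{Im}\,\theta|<c$, uniformly in $x\in\Gamma$. By (\ref{eq:res}) the same holds, uniformly in $N$, for
$$\phi(\theta)=F_k(f)(O_\theta x,O_\theta y)=F_k(f\circ O_\theta)(x,y).$$
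This function has period $2\pi/N$. Its Fourier series shows that it differs from its mean by at most $Ce^{-cN}$. Since $f\circ O_{\pi/N}=-f$, we obtain
$$\|F(f)-F(-f)\|\leq Ce^{-cN}.$$
The same argument applied to $K$ gives $\|Kf\|\leq Ce^{-cN}$.

Take $N=\lceil C_1\log(1/\epsilon)\rceil$ with $C_1$ large, so that both bounds are $o(\epsilon)$. The total variation distance between $\PP_f$ and $\PP_{-f}$ then tends to $0$. The events $\{\|\tilde f-f\|_0<\|f\|_0\}$ and $\{\|\tilde f+f\|_0<\|f\|_0\}$ are disjoint, which proves the first item. In the linearized model, the distance between the laws at $f$ and at $0$ tends to $0$, which proves the second.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:one}}\label{s:pone}

\textbf{Upper bound.} Let $k=k_1$, let $\tau$ be large, and let $\eta\in\R^d$ with $|\eta|\leq\tau$. Choose orthonormal real vectors $e,e'$ orthogonal to $\eta$, and put
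$$\zeta,\zeta'=-\mathrm i\eta/2\pm\Big(\tau e+\mathrm i\sqrt{\tau^2+k^2-|\eta|^2/4}\;e'\Big).$$
Then $\zeta\cdot\zeta=\zeta'\cdot\zeta'=-k^2$. Apply Lemma \ref{lem:fwd}(ii) to $v=e^{\zeta'\cdot x}$ and $u=e^{\zeta\cdot x}(1+\psi)$, where $\psi$ is given by Lemma \ref{lem:hahner} with $V=k^2f$ and $\phi=-k^2f$. This yields
$$|\langle f,e^{-\mathrm i\eta\cdot x}\rangle|\leq C\tau^{-1}\|f\|_0^2+Ce^{3\tau}\|F(f)\|.$$
For $f\in\Theta$ and $r=\|f\|_0$, Plancherel's formula gives
$$r\leq R\tau^{-s}+C\tau^{d/2-1}r^2+Ce^{4\tau}\|F(f)\|.$$
Take $\tau=(2R/r)^{1/s}$. Since $s>d/2$, the middle term is at most $r/4$ for $r$ below some $r_0>0$. Then $\|F(f)\|\geq\exp(-Cr^{-1/s})$. On $\Theta(r_0)$, $\|F(f)\|$ is bounded below, by (\ref{eq:interp}), compactness and uniqueness. Hence (\ref{eq:suff}) holds when $r_\epsilon\geq C(\log(1/\epsilon))^{-s}$ with $C$ large.

\medskip\noindent
\textbf{Lower bound.} It rests on the following construction.

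\begin{lemma}\label{lem:transp}
Let $n_0=1$, $k>0$ and $s>d/2$. For every large integer $N$ there is a radial $f\in\Theta$ with $\|f\|_0\geq cN^{-s}$ such that $\int_\Gamma F_k(f)(\cdot,y)H(y)dy=0$ for every spherical harmonic $H$ of degree at most $N-d$.
\end{lemma}

Assume the lemma. By the addition theorem for the free Green function, $y\mapsto G_y(z)$ is within $Ce^{-cN}$ in $L^2(\Gamma)$ of the harmonics of degree at most $N-d$, uniformly in $z\in D$. By (\ref{eq:res}), the same is true of $F_k(f)(x,\cdot)$. The lemma therefore gives $\|F(f)\|\leq Ce^{-cN}$. This is $o(\epsilon)$ for $N=\lceil C_1\log(1/\epsilon)\rceil$ with $C_1$ large, and the lower bound follows from the Neyman--Pearson lemma.

\medskip\noindent
\textsc{Proof of Lemma \ref{lem:transp}.} We correct an element of the kernel of the linearized equations by a fixed point argument, as in \cite{BCN}. The new point is to obtain bounds that do not deteriorate with the number $N$ of equations. For this we write the radial solutions as Mellin transforms, a form of the transformation operators of \cite{Marchenko}.

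\emph{Step 1: radial equations.} Fix a small radius $\varrho$, less than that of $D$, and put $\lambda=k^2\varrho^2/4$. For a function $h$ on $[0,1]$, extended by zero, let $h^\sharp(x)=h(|x|^2/\varrho^2)$. We look for $f=h^\sharp$. Let $H$ be a homogeneous harmonic polynomial of degree $\ell$, and let $\nu=\ell+d/2-1$. The function $H(x)\varphi(|x|^2/\varrho^2)$ is annihilated by $\Delta+k^2(1+f)$ when $\varphi$ is regular at $0$ and
$$(t^{\nu+1}\varphi')'=-\lambda t^\nu(1+h)\varphi.$$
The regular solution $\varphi_h(t,\nu)$ with $\varphi_h(0,\nu)=1$ is characterized by $\varphi_h+\lambda T_{1+h}\varphi_h=1$, where
$$T_V\varphi(t,\nu)=\int_0^1\sigma^\nu\int_0^tV(\sigma t')\varphi(\sigma t',\nu)\,dt'd\sigma.$$
The Wronskian of $\varphi_h$ and $\varphi_0$ vanishes at $t=1$ if
\begin{equation}\label{eq:moment}
\int_0^1h(t)\varphi_h(t,\nu)\varphi_0(t,\nu)\,t^\nu dt=0.
\end{equation}
In that case, $\varphi_h$ is a nonzero multiple of $\varphi_0$ for $t\geq1$. In $B$, the free single layer potential of $H|_\Gamma$ is a multiple of $H\varphi_0$. Replacing it in $\{|x|<\varrho\}$ by the matching multiple of $H\varphi_h$ gives the single layer potential for the index $1+f$. The two potentials agree on $\Gamma$, so $\int_\Gamma F_k(f)(\cdot,y)H(y)dy=0$.

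Let $\nu_0\in\{0,1/2\}$ be the fractional part of $d/2$. It is thus enough to obtain (\ref{eq:moment}) for $\nu=\nu_0+j$, $0\leq j<N$.

\emph{Step 2: bounds uniform in $\nu$.} Put $b=(\nu_0-1)/2$ and $I(V)=\int_0^1|V|t^bdt$. Let $\mathcal B$ be the space of real functions
$$\varphi(t,\nu)=a+\int_0^1\sigma^\nu A(t,\sigma)d\sigma,\qquad t\in[0,1],\ \nu\geq0,$$
with $A$ continuous in $t$ and with finite norm $|a|+\int_0^1\sigma^b\sup_t|A(t,\sigma)|\,d\sigma$. Products correspond to multiplicative convolution in $\sigma$, so $\mathcal B$ is a Banach algebra. The norm of $T_V$ on $\mathcal B$ is at most
$$\int_0^1\sigma^{b-1}\int_0^\sigma|V(t)|\,dt\,d\sigma\leq4I(V).$$
We fix $\varrho$ so small that the Neumann series for $\varphi_h$ converges in $\mathcal B$ when $I(h)\leq1$, and
\begin{equation}\label{eq:phi}
\|\varphi_0^2-1\|_{\mathcal B}\leq1/2,\qquad\|\varphi_h-\varphi_{h'}\|_{\mathcal B}\leq CI(h-h')\quad\mbox{if }I(h),I(h')\leq1.
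\end{equation}

Let $\bar s=\lceil s\rceil$ and $X=L^2\big((0,1),t^{\nu_0}(1-t)^{-\bar s}dt\big)$. For $\varphi\in\mathcal B$ as above and $h\in X$, define
$$(\varphi\bullet h)(t)=a\,h(t)+\int_t^1A(t/\sigma,\sigma)\,h(t/\sigma)\,\frac{d\sigma}\sigma.$$
For $0<\sigma<1$, the dilation $h\mapsto\sigma^{-1}h(\cdot/\sigma)$ has norm at most $\sigma^b$ on $X$. By Minkowski's inequality and Fubini's theorem, for $\nu\geq\nu_0$,
$$\|\varphi\bullet h\|_X\leq\|\varphi\|_{\mathcal B}\|h\|_X,\qquad
\int_0^1(\varphi\bullet h)\,t^\nu dt=\int_0^1h(t)\varphi(t,\nu)\,t^\nu dt.$$
Let $X_N$ be the span of $(1-t)^{\bar s}t^j$, $0\leq j<N$, and let $\Pi$ be the orthogonal projection of $X$ onto $X_N$. Our $N$ equations become $\Pi((\varphi_h\varphi_0)\bullet h)=0$, that is,
$$\mathcal Lh+\mathcal N(h)=0,\qquad\mathcal Lh=\Pi(\varphi_0^2\bullet h),\quad\mathcal N(h)=\Pi\big((\varphi_0(\varphi_h-\varphi_0))\bullet h\big).$$
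By (\ref{eq:phi}), the restriction $\mathcal L_N$ of $\mathcal L$ to $X_N$ has an inverse of norm at most $2$. Also $\|\mathcal N(h)\|_X\leq CI(h)\|h\|_X$ when $I(h)\leq1$. These constants do not depend on $N$.

\emph{Step 3: norms on $X_N$.} Let $g\in X_N$. On the ball $\{|x|<\varrho\}$, $g^\sharp$ is a polynomial of degree at most $2N+2\bar s$ which vanishes to order $\bar s$ on the boundary. So $g^\sharp\in H^{\bar s}(\R^d)$. Since $d/2-1\geq\nu_0$, we have $\|g^\sharp\|_0\leq C\|g\|_X$. Markov's inequality states that $\|\nabla p\|_{L^2}\leq Cn^2\|p\|_{L^2}$ on a ball, for polynomials $p$ of degree $n$. Together with interpolation and the Sobolev embedding, it gives
\begin{equation}\label{eq:markov}
\|g\|_{L^\infty}+\|g^\sharp\|_s\leq CN^{2s}\|g\|_X.
\end{equation}
Split the integral $I(g)$ at $t=N^{-4s}$. Using (\ref{eq:markov}) below this point and the Cauchy--Schwarz inequality above it, we get $I(g)\leq C\sqrt{\log N}\,\|g\|_X$.

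\emph{Step 4: the fixed point.} Place in $[1/4,3/4]$ a family of $N+1$ disjoint translates of a fixed smooth bump, rescaled to width of order $1/N$. Since $\mathcal L$ has rank $N$, their span contains a function $h_1$ with $\mathcal Lh_1=0$ and $\|h_1\|_X=1$. It satisfies
$$I(h_1)\leq C,\qquad\|h_1^\sharp\|_0\geq c,\qquad\|h_1^\sharp\|_s\leq CN^s.$$
Let $\delta=c_1N^{-s}$ with $0<c_1\leq1$, and consider the map
$$g\mapsto-\mathcal L_N^{-1}\mathcal N(\delta h_1+g)\qquad\mbox{on }\{g\in X_N:\|g\|_X\leq C_2\delta^2\}.$$
For any fixed $C_2$ and large $N$, Step 3 gives $I(g)\leq\delta$ and $\|g\|_X\leq\delta$ on this ball. The map is then continuous, and its values have norm at most $C\delta^2$, with $C$ independent of $C_2$ and $c_1$. Take $C_2=C$. By Brouwer's theorem there is a fixed point $g$, and $h=\delta h_1+g$ solves $\mathcal Lh+\mathcal N(h)=0$.

By (\ref{eq:markov}), $f=h^\sharp$ satisfies $\|f\|_s\leq C(c_1+c_1^2)$. Since $s>d/2$, we have $f\in\Theta$ if $c_1$ is small. Finally $\|f\|_0\geq c\delta-C\delta^2\geq c\delta/2$ for large $N$.\hfill$\Box$

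\end{document}
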